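\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\1{\mathbf{1}}
\newcommand\KL{\mathrm{KL}}
\newcommand\Rew{\mathrm{Rew}_T}
\newcommand\Reg{\mathrm{Reg}}

\title{A Short Proof of Pareto-optimality in the Survival Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the survival bandit problem, the rewards of a multi-armed bandit are added to a budget, and the play ends if that budget runs out. For rewards in $\{-1,0,1\}$, Riou, Honda and Sugiyama gave a Pareto-type lower bound on the probability of ruin and used it to obtain the regret-wise Pareto-optimality of their policy EXPLOIT-UCB-DOUBLE. We give a short, self-contained proof of both theorems. The lower bound follows by exchanging the probabilities of $+1$ and $-1$ on one arm at a time and applying the inequality of arithmetic and geometric means. The reward of the policy follows from the gambler's ruin formula and the strong law of large numbers, and a diagonal argument handles competitors that know the horizon. The proof uses no large deviations, no concentration inequality and no limit in the budget. It allows any split of the budget into integer shares, and shows that $K$ explicit instances, one per arm, suffice to certify optimality. We also show that the original statement needs a correction for competitors whose reward rate oscillates with the horizon.
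\end{abstract}

\section{Introduction}

An investor who is still learning which asset is best may go bankrupt before finding out. A clinical trial may likewise be closed after a run of bad outcomes. In such situations the early losses of a learner decide whether it gets to use what it has learned. The survival bandit problem (S-MAB) models this by giving the player of a multi-armed bandit a budget $B$, to which every reward is added. The play lasts until the horizon $T$, or until the budget is exhausted.

\citet{perotto19} asked how optimality should be defined in this problem and how it can be reached. \citet{riou} observed that no policy is best on all instances, and turned to Pareto-optimality. For rewards in $\{-1,0,1\}$, their answer consists of two theorems:
\begin{itemize}
\item a lower bound on the probability of ruin, attained by the policies that divide the budget among the arms once and for all (their Section~5.2);
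\item the main theorem, which rests on the first: the policy EXPLOIT-UCB-DOUBLE with parameter $n=\log T$ is regret-wise Pareto-optimal (their Section~7.1).
\end{itemize}
We reprove them as Theorems~\ref{thm:ruin} and~\ref{thm:main}, without relying on any result of that paper. Beyond elementary probability, we use only the strong law of large numbers and the almost sure convergence of nonnegative supermartingales.

Two details of the original statement require care. Its definition of Pareto-optimality uses an upper limit where a lower limit is needed if the competitor's reward rate oscillates. Also, when the number of arms does not divide $B$, the initial shares must be rounded as in Convention~1 of that paper, and not as in its pseudo-code. Appendix~\ref{app:examples} shows that the statement fails without either precaution. All our references to \citet{riou} are to the arXiv version.

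\section{Review of the Literature}

The only earlier proof that we know of is the original one. For the lower bound, \citet{riou} let $B\to\infty$ and change the measure on a set of typical trajectories. They then build a hard instance by perturbing a near-minimizer of a Kullback--Leibler ratio, and return to finite $B$ by sub-additivity (their Section~5.3 and Appendices~C--E). For the reward, they combine the finite-time analysis of UCB \citep{auer} with Hoeffding's inequality and the central limit theorem (their Appendices~G--I). The policies studied below are theirs. So are the plan of treating survival and reward separately, the idea of changing the measure to arms of negative mean, and the union bound over phases. Other work on the S-MAB, such as \citet{perotto21}, \citet{manome} and \citet{veroutis}, concerns other objectives or the empirical performance of policies.

Our tools are classical. Lemma~\ref{lem:mirror} is a case of the likelihood ratio identity of \citet{wald47}, with the conjugate distribution used by \citet{siegmund}. Deriving admissibility from a Bayes property, and extracting limits of decision rules, both go back to \citet{wald50}. The closest precedent for our lower bound is \citet{berry}. They consider a gambler with a goal and two $\pm1$-valued arms whose success probabilities are $\alpha$ and $1-\alpha$ in an unknown order, and they find all optimal strategies. Our test instances are a $K$-armed version of that pair. Finally, the use of the strong law to analyse bandit policies dates from \citet{robbins}, and \citet{cowan} apply it to index policies.

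\section{Problem Setup and Definitions}

There are $K\ge1$ arms, indexed by $[K]=\{1,\dots,K\}$. An \emph{instance} $F=(F_1,\dots,F_K)$ is a tuple of distributions on $\{-1,0,1\}$ with $F_k(-1)>0$ for all $k$. This is the class $\mathcal F^K_{\{-1,0,1\}}$ of \citet{riou}. We write
\[
\mu_k:=F_k(1)-F_k(-1),\qquad \mu^*:=\max_k\mu_k,\qquad
\rho_k:=\begin{cases}F_k(-1)/F_k(1)&\text{if }\mu_k>0,\\ 1&\text{otherwise.}\end{cases}
\]
At round $t$ the agent pulls an arm $a_t$ and receives a reward $x_t$ drawn from $F_{a_t}$. A \emph{policy} $\pi$ assigns a distribution $\pi(\cdot\mid h)$ on $[K]$ to each finite history $h$. The history $h_t=(a_1,x_1,\dots,a_t,x_t)$ thus has probability
\begin{equation}\label{eq:history}
P_F(h_t)=\prod_{s=1}^t\pi(a_s\mid h_{s-1})\,F_{a_s}(x_s).
\end{equation}

\subsection{Definition of the Ruin}

The budget after round $t$ is $B_t:=B+x_1+\dots+x_t$, and the \emph{time of ruin} is
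\[
\tau=\tau(B,\pi):=\inf\{t\ge1:B_t\le0\}.
\]
Replacing $B>0$ by $\lceil B\rceil$ does not change $\tau$. Except in Section~\ref{sec:extension}, we therefore take $B$ to be a positive integer, so that $B_\tau=0$ when $\tau<\infty$. It is convenient to let the policy keep playing after $\tau$, without counting the later rewards.

\subsection{Definition of the Objective}

Whenever rewards are compared, we consider instances with $\mu^*>0$, as \citet{riou} do. The expected cumulative reward is
\begin{equation}\label{eq:reward}
\Rew(\pi):=\E_F[B_{T\wedge\tau}]-B=\sum_{t=1}^T\E_F\big[\mu_{a_t}\1_{\tau\ge t}\big].
\end{equation}
An agent who knows the horizon uses a \emph{sequence of policies} $\pi=(\pi^T)_{T\ge1}$. The sequence is \emph{anytime} if there is one policy with which every $\pi^T$ agrees in the first $T$ rounds. The advantage of a competing sequence $\tilde\pi$ over $\pi$ is measured by
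\[
\Delta_T(F):=\frac{\Rew(\tilde\pi^T)-\Rew(\pi^T)}{T},\qquad
\Reg_F(\pi\|\tilde\pi):=\limsup_{T\to\infty}\Delta_T(F).
\]

\begin{definition}\label{def:pareto}
The sequence $\pi$ is \emph{regret-wise Pareto-optimal} if every sequence $\tilde\pi$ satisfies
\[
\sup_F\ \limsup_{T\to\infty}\Delta_T(F)>0\implies\inf_F\ \liminf_{T\to\infty}\Delta_T(F)<0 .
\]
\end{definition}

In words, a competitor that loses at most $o(T)$ on each instance also gains at most $o(T)$ on each instance. \citet{riou} write the condition with an upper limit on both sides:
\begin{equation}\label{eq:literal}
\sup_F\Reg_F(\pi\|\tilde\pi)>0\implies\inf_F\Reg_F(\pi\|\tilde\pi)<0 .
\end{equation}
The two conditions coincide when the limits exist. We will prove \eqref{eq:literal} in that case, and for every anytime competitor. It cannot be required of all competitors, because one that copies $\pi$ at odd horizons has $\Reg_F\ge0$ whatever it does at even horizons.

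\section{Strategy and Structure of the Paper}

\subsection{Strategy of the Paper}

Let $L_k$ be the net amount lost on arm $k$ at the time of ruin. Whatever the policy, these losses add up to $B$. Start from an instance in which all arms lose on average, so that ruin is certain, and exchange the probabilities of $+1$ and $-1$ on arm $k$. With suitable numbers, the probability of ruin becomes $\E[2^{-L_k}]$. To do well when arm $k$ is the good one, a policy must therefore be prepared to lose much on it. Since the total loss is fixed, convexity leaves only one way of matching a given split of the budget for all $k$ at once, namely to use that split.

It remains to see that no policy earns more than $\mu^*$ per round while it survives, and that EXPLOIT-UCB-DOUBLE earns this much with the survival probability of a fixed split.

\subsection{Structure of the Paper}

Section~\ref{sec:ruin} proves the lower bound, and Section~\ref{sec:exploit} describes the policies that attain it. Section~\ref{sec:main} states the main theorem, whose proof is completed in Appendices~\ref{app:reward} and~\ref{app:main}. Section~\ref{sec:extension} deduces the lower bound for rewards in $[-1,1]$. Appendices~\ref{app:kl} and~\ref{app:examples} serve only to compare our statements with the original ones.

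\section{Study of the Probability of Ruin}\label{sec:ruin}

\subsection{Main Result on the Probability of Ruin}

Fix real \emph{shares} $b_1,\dots,b_K\ge0$ with sum $B$, and let
\[
p_b(F):=\prod_{k=1}^K\rho_k^{\,b_k}.
\]
For $b_k=\alpha_kB$, this is the bound $\exp(-B\sum_k\alpha_k\gamma(F_k))$ of \citet{riou}, because their exponent $\gamma(F_k)$ equals $\log(1/\rho_k)$ (Appendix~\ref{app:kl}).

Let $G$ be the instance in which every arm gives the rewards $(-1,0,1)$ with probabilities $(\frac12,\frac14,\frac14)$. The \emph{test instance} $F^{(k)}$ is obtained from $G$ by changing the probabilities of arm $k$ to $(\frac14,\frac14,\frac12)$. It satisfies $p_b(F^{(k)})=2^{-b_k}$.

\begin{theorem}\label{thm:ruin}
If a policy satisfies $P_{F^{(k)}}(\tau<\infty)\le2^{-b_k}$ for all $k\in[K]$, then $P_F(\tau<\infty)=p_b(F)$ for every instance $F$. In particular, every policy satisfies
\[
\inf_F\big\{P_F(\tau<\infty)-p_b(F)\big\}<0\implies
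\max_{k\in[K]}\big\{P_{F^{(k)}}(\tau<\infty)-p_b(F^{(k)})\big\}>0 .
\]
\end{theorem}

\subsection{Main Ingredient and Proof of Theorem~\ref{thm:ruin}}

On $\{\tau<\infty\}$, let $L_k:=-\sum_{t\le\tau}x_t\1_{a_t=k}$, so that $\sum_kL_k=B$. The \emph{mirror} $\bar F$ of an instance $F$ is obtained by exchanging the probabilities of $+1$ and $-1$ on each arm of positive mean. Equivalently,
\begin{equation}\label{eq:mirror}
F_k(x)=\rho_k^{-x}\,\bar F_k(x)\qquad\text{for all }k\in[K],\ x\in\{-1,0,1\}.
\end{equation}

\begin{lemma}\label{lem:mirror}
For every policy and every instance $F$, ruin is almost sure under $\bar F$, and
\[
P_F(\tau<\infty)=\E_{\bar F}\Big[\prod_{k=1}^K\rho_k^{\,L_k}\Big].
\]
\end{lemma}

\begin{proof}
No arm of $\bar F$ has positive mean, so $B_{t\wedge\tau}$ is a nonnegative supermartingale under $\bar F$ and converges almost surely. Each round gives the reward $-1$ with conditional probability at least $\min_k\bar F_k(-1)>0$, so almost surely $B_t$ does not converge. Hence $\tau<\infty$ almost surely.

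By \eqref{eq:history} and \eqref{eq:mirror}, a history $h$ that ends at the time of ruin satisfies $P_F(h)=P_{\bar F}(h)\prod_k\rho_k^{L_k(h)}$. Summing over these histories gives the identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ruin}]
Every test instance has mirror $G$, so $P_{F^{(k)}}(\tau<\infty)=\E_G[2^{-L_k}]$ by Lemma~\ref{lem:mirror}. The hypothesis therefore gives
\[
\E_G\Big[\sum_{k=1}^K2^{\,b_k-L_k}\Big]\le K .
\]
The $K$ terms of the sum have product $2^{B-B}=1$. By the inequality of arithmetic and geometric means, their sum is at least $K$, with equality only if they all equal $1$. Hence $L_k=b_k$ for all $k$, almost surely under $G$.

Now let $F$ be any instance. The arms of $G$ give positive probability to all three rewards, so by \eqref{eq:history} every finite history that is possible under $\bar F$ is possible under $G$. Thus $L_k=b_k$ almost surely under $\bar F$ as well, and Lemma~\ref{lem:mirror} gives $P_F(\tau<\infty)=p_b(F)$.
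\end{proof}

\section{The EXPLOIT Framework}\label{sec:exploit}

In this section and the next, the shares $b_k$ are integers. We draw all rewards in advance, as in \citet[Section~4.6]{lattimore}. Let $W_1,\dots,W_K$ be independent random walks started at $0$, where $W_k$ has step distribution $F_k$, and let the $m$-th pull of arm $k$ return the $m$-th step of $W_k$. With a single arm, Lemma~\ref{lem:mirror} is the gambler's ruin formula
\begin{equation}\label{eq:gambler}
P_F\big(W_k(m)=-c\text{ for some }m\ge0\big)=\rho_k^{\,c},\qquad c=0,1,2,\dots
\end{equation}

Let $N_k(t)$ be the number of pulls of arm $k$ in the first $t$ rounds. Call $b_k+W_k(N_k(t))$ the \emph{balance} of arm $k$, and call the arm \emph{available} when its balance is positive. A policy belongs to EXPLOIT$(b)$ if it pulls only available arms until ruin. Let
\[
\sigma_k:=\inf\{m\ge0:W_k(m)=-b_k\},\qquad A:=\{\sigma_k=\infty\text{ for some }k\}.
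\]
Under such a policy, arm $k$ is available exactly until it has been pulled $\sigma_k$ times, and the budget is the sum of the nonnegative balances. Together with \eqref{eq:gambler} and independence, this gives
\begin{equation}\label{eq:exploit}
\tau=\sigma_1+\dots+\sigma_K,\qquad P_F(\tau=\infty)=P_F(A)=1-p_b(F).
\end{equation}

\begin{remark}
No other policy satisfies the hypothesis of Theorem~\ref{thm:ruin}. Indeed, suppose that an unavailable arm $k$ is pulled before ruin with positive probability. Under $G$, all rewards from that round until ruin may equal $-1$. Then $L_k>b_k$, which the proof of the theorem excludes.
\end{remark}

\section{A Regret-wise Pareto-optimal Policy}\label{sec:main}

\subsection{The Policy EXPLOIT-UCB-DOUBLE}

An EXPLOIT policy may give up the best arm for good. \citet{riou} remedy this by dividing the budget afresh each time it passes a new multiple of a threshold.

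\begin{framed}
\noindent\textbf{EXPLOIT-UCB-DOUBLE} with parameter $n\ge1$ and integer shares $b$.

\smallskip\noindent
Let $M:=nB^2$, $t_0:=0$ and $t_j:=\inf\{t:B_t>jM\}$ for $j\ge1$. \emph{Phase $j$} consists of the rounds $t$ with $t_j<t\le t_{j+1}$.
\begin{enumerate}
\item The balance of arm $k$ is set to $b_k$ at the start of phase $0$, and to $\lfloor B_{t_j}/K\rfloor$ at the start of phase $j\ge1$. Each reward is added to the balance of the arm that produced it.
\item At round $t$, among the available arms (those of positive balance), pull one with the largest \emph{index}
\[
\frac{W_k(m)}{m}+\sqrt{\frac{6\log(t-1)}{m}},\qquad m=N_k(t-1),
\]
where the index is $+\infty$ if $m=0$.
\item If no arm is available, pull one with the largest empirical mean.
\end{enumerate}
\end{framed}

Ties may be broken by any rule. Convention~1 of \citet{riou} takes the shares as equal as possible, but we allow any choice. We let $n$ depend on the horizon, subject to
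\begin{equation}\label{eq:n}
n\to\infty\quad\text{and}\quad n=o(T),
\end{equation}
which includes $n=\log T$. We denote the resulting sequence of policies by $\pi=(\pi^T)$. The next proposition, proved in Appendix~\ref{app:reward}, gives its reward.

\begin{proposition}\label{prop:reward}
Under \eqref{eq:n}, every instance $F$ with $\mu^*>0$ satisfies
\[
\lim_{T\to\infty}\frac{\Rew(\pi^T)}{T}=\big(1-p_b(F)\big)\mu^* .
\]
\end{proposition}

Combined with Theorem~\ref{thm:ruin}, it yields the main theorem, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under \eqref{eq:n}, and in particular for $n=\log T$, EXPLOIT-UCB-DOUBLE is regret-wise Pareto-optimal. More precisely, let $\tilde\pi$ be any sequence of policies with $\Reg_F(\pi\|\tilde\pi)>0$ for some $F$.
\begin{enumerate}
\item[(i)] There are $k\in[K]$ and $\delta>0$ such that infinitely many $T$ satisfy both $\Delta_T(F)\ge\delta$ and $\Delta_T(F^{(k)})\le-\delta$.
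\item[(ii)] If $\tilde\pi$ is anytime, or if $\Delta_T$ converges on each test instance, then $\Reg_{F^{(k)}}(\pi\|\tilde\pi)<0$ for some $k\in[K]$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

Part~(i) places no restriction on the competitor. It says more than Definition~\ref{def:pareto} asks: the gain and the loss occur at the same horizons, and the loss occurs on one of $K$ instances that depend neither on the competitor nor on $B$. Part~(ii) is the original implication \eqref{eq:literal}. The range \eqref{eq:n} is wider than the range $n\to\infty$, $n=o(T^{1/4})$ of the original analysis.

When all shares are positive, one may also admit arms with $F_k(-1)=0<F_k(1)$. Then $\rho_k=0$ and $p_b(F)=0$, and the proof of Proposition~\ref{prop:reward} is unchanged. By \eqref{eq:reward}, no competitor has $\Reg_F>0$ on such an instance.

\section{Extension to the Case of Non-integer Rewards}\label{sec:extension}

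For rewards in $[-1,1]$ and real $B>0$, \citet[Section~8.1]{riou} state their lower bound with $B+1$ in place of $B$: a policy whose probability of ruin is below $\exp(-(B+1)\sum_k\alpha_k\gamma(F_k))$ for some $F$ is above it for another. The test instances belong to this larger class, and they give the conclusion without the premise.

\begin{corollary}
Let $B>0$ be real, and let $\alpha_1,\dots,\alpha_K>0$ have sum $1$. For every policy there is $k\in[K]$ such that $P_{F^{(k)}}(\tau<\infty)>2^{-\alpha_k(B+1)}$.
\end{corollary}

\begin{proof}
On the test instances, $B$ may be replaced by $\lceil B\rceil<B+1$. By Theorem~\ref{thm:ruin} with $b_k=\alpha_k\lceil B\rceil$, the strict inequalities $P_{F^{(k)}}(\tau<\infty)<2^{-b_k}$ cannot all hold.
\end{proof}

\section{Conclusion}

The Pareto-optimality of EXPLOIT-UCB-DOUBLE comes down to the identity $\sum_kL_k=B$ and the strict convexity of the exponential. The rest of the argument is qualitative. With general rewards in $[-1,1]$ the budget can overshoot zero and the identity is lost, so our proof does not settle the conjecture of \citet{riou} that the policy remains Pareto-optimal in that setting.

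\appendix

\section{Proof of the Reward of EXPLOIT-UCB-DOUBLE (Proposition~\ref{prop:reward})}\label{app:reward}

Number the arms so that $\mu_1=\mu^*$; then $\rho_1<1$. Run all the policies $\pi^T$ on the same walks $W_1,\dots,W_K$, so that $\sigma_k$ and $A$ do not depend on $T$. By \eqref{eq:n}, $M\to\infty$ and $M=o(T)$.

\paragraph{Step 1: after phase 0, the best arm stays available.}
Let $D_T$ be the event that the balance of arm $1$ is zero at some time in some phase $j\ge1$. This balance starts phase $j$ at $\lfloor B_{t_j}/K\rfloor\ge j\lfloor M/K\rfloor$. Given the history up to $t_j<\infty$, the unused steps of $W_1$ are independent with law $F_1$. Hence \eqref{eq:gambler} gives
\[
P_F(D_T)\le\sum_{j\ge1}\rho_1^{\,j\lfloor M/K\rfloor}\xrightarrow[T\to\infty]{}0 .
\]
On $A_T:=A\setminus D_T$ some arm is always available: an arm with $\sigma_k=\infty$ in phase $0$, and arm $1$ afterwards. Thus only available arms are pulled, and no balance becomes negative. The budget is at least the sum of the balances, so $\tau=\infty$ on $A_T$.

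\paragraph{Step 2: suboptimal arms are pulled $o(T)$ times.}
By the strong law and \eqref{eq:gambler}, almost surely $W_k(m)/m\to\mu_k$ for all $k$, and $\sigma_k<\infty$ whenever $\mu_k\le0$. Fix such walks, an arm $k$ with $\mu_k<\mu_1$, and $\epsilon>0$. We claim that for all large $T$, on $A_T$, arm $k$ is not pulled at any round $t\le T$ with $m:=N_k(t-1)\ge\epsilon T$.

In phase $0$, such a pull requires both $m<\sigma_k$ and $b_k+W_k(m)\le B_{t-1}\le M$. If $\mu_k\le0$, the first condition fails for large $T$. If $\mu_k>0$, the second fails for large $T$, because $W_k(m)\ge\mu_k\epsilon T/2$ and $M=o(T)$.

In later phases arm $1$ is available, so it suffices to compare the two indices. Fix $c\in(\mu_k,\mu_1)$. For large $T$, the index of arm $k$ is at most
\[
\sup_{\ell\ge\epsilon T}\frac{W_k(\ell)}{\ell}+\sqrt{\frac{6\log T}{\epsilon T}}<c .
\]
Choose $\ell_0$ such that $W_1(\ell)/\ell>c$ for all $\ell\ge\ell_0$. If $N_1(t-1)\ge\ell_0$, the index of arm $1$ exceeds $c$. Otherwise, since $t-1\ge\epsilon T$, that index is at least $-1+\sqrt{6\log(\epsilon T)/\ell_0}$, which also exceeds $c$ for large $T$. This proves the claim. Hence $N_k(T)\le\epsilon T+1$ on $A_T$ for all large $T$.

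\paragraph{Step 3: taking expectations.}
We have $B_T=B+\sum_kW_k(N_k(T))$, and the strong law gives $\max_{m\le T}|W_k(m)-\mu_km|=o(T)$. Since $\epsilon$ was arbitrary, Steps~1 and~2 yield
\[
\Big(\frac{B_{T\wedge\tau}}{T}-\mu^*\Big)\1_{A_T}\to0\qquad\text{almost surely.}
\]
Outside $A$, the sum $\sigma:=\sum_k\sigma_k$ is finite. Once $M\ge B+\sigma$, the first $\sigma$ rounds lie in phase $0$, so $\tau=\sigma$ by \eqref{eq:exploit}. Thus $B_{T\wedge\tau}\1_{A^c}=0$ for all large $T$. Finally, $0\le B_{T\wedge\tau}/T\le B+1$ and $P_F(D_T)\to0$, so bounded convergence gives
\[
\frac{\E_F[B_{T\wedge\tau}]}{T}\to\mu^*P_F(A)=\mu^*\big(1-p_b(F)\big).
\]
By \eqref{eq:reward}, this is the proposition. \qed

\section{Proof of the Pareto-optimality of EXPLOIT-UCB-DOUBLE (Theorem~\ref{thm:main})}\label{app:main}

Take an infinite set $\mathcal T$ of horizons along which $\Delta_T(F)\to\Reg_F(\pi\|\tilde\pi)>0$. There are countably many finite histories. By a diagonal argument, we may shrink $\mathcal T$ so that $\tilde\pi^T(\cdot\mid h)$ converges along $\mathcal T$ for every $h$. The limits define a policy $\tilde\pi^\infty$.

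Let $H$ be any instance whose largest mean $\mu^*(H)$ is positive. For each $m\ge1$, \eqref{eq:reward} gives
\[
\Rew(\tilde\pi^T)\le\mu^*(H)\Big(m+T\,P_H\big(\tau(B,\tilde\pi^T)>m\big)\Big).
\]
The probability on the right is a finite sum of products \eqref{eq:history}, so it tends to $P_H(\tau(B,\tilde\pi^\infty)>m)$ along $\mathcal T$. Divide by $T$, let $T\to\infty$ in $\mathcal T$, and then let $m\to\infty$. Subtracting the limit in Proposition~\ref{prop:reward}, we obtain
\begin{equation}\label{eq:key}
\limsup_{T\in\mathcal T}\Delta_T(H)\le\mu^*(H)\Big[p_b(H)-P_H\big(\tau(B,\tilde\pi^\infty)<\infty\big)\Big].
\end{equation}
The bracket is therefore positive at $H=F$. By Theorem~\ref{thm:ruin}, it is negative at some $H=F^{(k)}$. This proves~(i).

If $\Delta_T(F^{(k)})$ converges, its limit is negative by~(i). If $\tilde\pi$ is anytime, the whole sequence $\tilde\pi^T$ converges to $\tilde\pi^\infty$, so \eqref{eq:key} holds with the upper limit taken over all $T$. This proves~(ii). \qed

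\section{A Property of the KL Divergence}\label{app:kl}

\citet{riou} express their bound through
\[
\gamma(F_k):=\inf_{Q:\ \E_Q[X]<0}\frac{\KL(Q\|F_k)}{\E_Q[-X]} .
\]
We check that $\gamma(F_k)=\log(1/\rho_k)$. By \eqref{eq:mirror},
\[
\frac{\KL(Q\|F_k)}{\E_Q[-X]}=\log\frac1{\rho_k}+\frac{\KL(Q\|\bar F_k)}{\E_Q[-X]},
\]
and the last term is nonnegative. If $\mu_k\ne0$, then $Q=\bar F_k$ has negative mean and makes that term vanish. If $\mu_k=0$, form $Q$ from $\bar F_k$ by moving mass $\epsilon$ from $+1$ to $-1$. The term is then $O(\epsilon^2)/(2\epsilon)$, which tends to $0$ with $\epsilon$.

\section{Two Examples on the Original Formulation}\label{app:examples}

\paragraph{Oscillating competitors.}
Let $K\ge2$, and choose $k$ with $b_k<B$. Let $\tilde\pi^T=\pi^T$ for odd $T$, and let $\tilde\pi^T$ always pull arm $k$ for even $T$. The odd horizons give $\Reg_F(\pi\|\tilde\pi)\ge0$ for every $F$. By \eqref{eq:reward}, \eqref{eq:gambler} and Proposition~\ref{prop:reward}, the even horizons give
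\[
\Reg_{F^{(k)}}(\pi\|\tilde\pi)=\tfrac14\big(2^{-b_k}-2^{-B}\big)>0 .
\]
So \eqref{eq:literal} fails for this competitor, and the hypothesis of Theorem~\ref{thm:main}(ii) cannot be dropped.

\paragraph{Rounding of the shares.}
The original proof, like ours, uses that phase $0$ follows an EXPLOIT policy whose shares add up to $B$. Read literally, the original pseudo-code starts every balance at $\lfloor B/K\rfloor$. This is the policy of Section~\ref{sec:main} when $K$ divides $B$. Otherwise the remainder of the budget is spent by rule~3, and Pareto-optimality can fail.

Take $K=3$ and $B=5$, break ties by a uniformly random order of the arms drawn at the start, and suppose for the moment that phase $0$ never ends. If the first three rewards are $-1$, then two units remain, no arm is available, and all empirical means equal $-1$. From then on only the first arm in the order is pulled, so the conditional probability of ruin is $(\rho_1^2+\rho_2^2+\rho_3^2)/3$. Giving instead one unit to each arm of a uniformly random pair makes it $(\rho_1\rho_2+\rho_1\rho_3+\rho_2\rho_3)/3$. This is never larger, and it is smaller unless $\rho_1=\rho_2=\rho_3$.

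The argument of Appendix~\ref{app:reward} applies to both rules, with $A$ the event that the unending phase $0$ avoids ruin. In Step~2, a pull of arm $k$ in phase $0$ now requires that $W_k$ has not yet reached $-3$ and that $W_k(m)\le M+1$. Each rule therefore earns $\mu^*P_F(A)\,T+o(T)$, and the second dominates the first.

\end{document}
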